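\documentclass[11pt]{article}
\usepackage[margin=1.1in, a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{On the symmetries of wide two-layer networks,\\ one neuron at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider gradient flow on the population risk of an infinitely wide two-layer ReLU network. Hajjar and Chizat showed that, when the target is the norm of the projection onto a sub-space, this flow reduces to a Wasserstein-Fisher-Rao gradient flow over a single angle. We give a short proof of their theorem, by writing the motion of one neuron in polar coordinates and averaging its output over a random rotation. The proof needs no intermediate PDE on the sphere, no disintegration or approximation of measures, and no spherical harmonics. We also derive their other theorem, exponential convergence for linear networks, from the fact that a weighted average of neurons moves like a neuron.
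\end{abstract}

\section{Introduction}

At infinite width, the training of a two-layer network is described by a PDE whose dimension grows with that of the input. Symmetries of the task can make this PDE much more tractable, and Hajjar and Chizat~\cite{HC} prove two theorems to this effect. Their Theorem~4.3 reduces the dynamics to one dimension when the target is the norm of a projection. Their Theorem~3.2 gives exponential convergence for the linear networks which arise from odd targets. We regard the former as the main result, since its proof takes up the largest part of their appendix.

In this work, we give simpler proofs of both. The original argument for the reduction transfers the PDE from the parameter space to the sphere and then to an interval, and recovers the predictor through densities. We follow a single random neuron instead. Its mass and its angle solve two scalar ODEs, and the reduced PDE is the expectation of the product rule.

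\subsection{Problem setting}\label{sec:setting}

The setting is that of~\cite{HC}. Inputs follow the uniform law $\rho$ on $\mathbb{S}^{d-1}$, the target $f^*$ is bounded on the sphere, and $\sigma(z)=\max(0,z)$. The loss $\ell$ and its derivative $\partial_2\ell$ in the second variable are continuous.

\paragraph{Predictor and objective.}
For a probability measure $\mu\in\mathcal{P}_2(\R\times\R^d)$, let
\begin{align*}
f(\mu;x)&=\int a\,\sigma(b^\top x)\,\dd\mu(a,b), &
F(\mu)&=\int \ell\big(f^*(y),f(\mu;y)\big)\,\dd\rho(y),\\
R_\mu(y)&=-\partial_2\ell\big(f^*(y),f(\mu;y)\big), &
g_\mu(b)&=\int R_\mu(y)\,\sigma(b^\top y)\,\dd\rho(y).
\end{align*}
The function $g_\mu$ is positively $1$-homogeneous. It is $\mathcal{C}^1$ away from $0$ by dominated convergence, because $\rho$ gives no mass to hyperplanes through the origin. The first variation of $F$ at $\mu$ is $(a,b)\mapsto -a\,g_\mu(b)$. Writing $R_t=R_{\mu_t}$ and $g_t=g_{\mu_t}$, the Wasserstein gradient flow (GF) of $F$ is therefore
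\begin{equation}\label{eq:gf}
\partial_t\mu_t=-\mathrm{div}(v_t\mu_t),\qquad v_t(a,b)=\big(g_t(b),\,a\nabla g_t(b)\big).
\end{equation}

\paragraph{Initialization.}
Under $\mu_0$, the weights $a_0$ and $b_0$ are independent, the law of $b_0$ is invariant under orthogonal maps, and $|a_0|=\|b_0\|$. Independence forces this common value to be a constant. We take it to be positive, which only excludes the stationary measure $\delta_0$.

\paragraph{Well-posedness.}
The theorems of~\cite{HC} are statements about \emph{the} GF, and rest on the following premise. Equation~\eqref{eq:gf} has a unique solution starting from $\mu_0$, which is a continuous path in $\mathcal{P}_2$, and $\mu_t$ is the law of the neuron $(a_t,b_t)$ given by
\begin{equation}\label{eq:neuron}
\dot a_t=g_t(b_t),\qquad \dot b_t=a_t\nabla g_t(b_t),\qquad (a_0,b_0)\sim\mu_0 .
\end{equation}
See~\cite[Section~1.1, Appendices~B.2 and~C.2]{HC}, where well-posedness is taken from Wojtowytsch~\cite[Lemmas~3.1 and~3.9]{Woj}. We work under the same premise, and we use none of the results proved in~\cite{HC}.

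\paragraph{Mass and sign of a neuron.}
Euler's identity $b^\top\nabla g_t(b)=g_t(b)$ shows that $a_t^2$ and $\|b_t\|^2$ have the same derivative $2a_tg_t(b_t)$. Hence they remain equal:
\begin{equation}\label{eq:mass}
m_t:=a_t^2=\|b_t\|^2,\qquad \dot m_t=2a_t\,g_t(b_t).
\end{equation}
On a bounded time interval the second moments of $\mu_t$ are bounded, so $|R_t|\le M$ on the sphere for some constant $M$, and $|\dot m_t|\le 2Mm_t$. Thus $e^{-2Mt}\le m_t/m_0\le e^{2Mt}$. In particular $b_t$ never vanishes, and $a_t=\varepsilon\|b_t\|$ with the fixed sign $\varepsilon=\mathrm{sign}(a_0)$.

\subsection{Summary of contributions}

Our two theorems carry the same numbers as in~\cite{HC}. Section~\ref{sec:sym} recalls, with its short proof, the known fact that the GF preserves symmetries.
\begin{itemize}
\item In Section~\ref{sec:lin}, we prove exponential convergence for linear networks (Theorem~\ref{th:lin}). One use of the Cauchy-Schwarz inequality replaces the argument by contradiction of~\cite[Appendix~D]{HC}. The rate is explicit and holds from time $0$.
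\item In Section~\ref{sec:1d}, we prove the one-dimensional reduction (Theorem~\ref{th:1d}). The proof in~\cite{HC} uses a PDE on the sphere (Appendix~E.1.1), a disintegration of the spherical measure (Theorem~A.4), the invariance of densities (Lemma~A.2), a weak approximation by measures with densities (Appendix~E.1.2) and the Funk-Hecke formula (Appendix~E.2.3). We need none of these five steps: polar coordinates in the plane and Fubini's theorem suffice.
\end{itemize}

\subsection{Related work}

\paragraph{Symmetries.}
Deducing invariance from uniqueness is a standard argument, and Proposition~\ref{prop:inv} is not new. It restates~\cite[Propositions~2.1 and~2.2]{HC}. Mei, Montanari and Nguyen~\cite{MMN} had already used invariance to reduce a mean-field PDE to the norms of two projections of the input weights. Maass and Fontbona~\cite{MF} treat general compact groups and symmetrize predictors with the Haar measure, as we do in Lemma~\ref{lem:avg}.

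\paragraph{Reduced dynamics.}
Mahankali et al.~\cite{Mah} follow individual neurons to obtain one-dimensional dynamics for a single-index target, with unit-norm input weights and a fixed output layer. The description of Wasserstein-Fisher-Rao flows by particles with a mass and a position is developed by Chizat~\cite{Chi}. The two ODEs of our Lemma~\ref{lem:polar} appear in~\cite[Appendix~F]{HC}, where they are deduced from the theorem in order to simulate it. Our observation is that they can be obtained first, in a few lines, and that the theorem follows. We know of no earlier proof of Theorem~\ref{th:1d} other than the original one.

\paragraph{Convergence rates for linear networks.}
The conservation of $a^2-\|b\|^2$ is classical, see Du, Hu and Lee~\cite{DHL}. Min et al.~\cite{Min} obtain exponential rates at finite width from the spectrum of a conserved imbalance matrix. The closest work is that of Zhang and Peyr\'e~\cite{ZP}, whose result contains Theorem~\ref{th:lin}. They derive a closed equation for the covariance of the neurons, and propagate a semi-definite inequality using an indefinite form preserved by the fundamental matrix. Our proof rests on the same conservation law, but applies it to one vector, so that the covariance equation and the matrix inequalities are not needed. The gain over~\cite{ZP} is modest, and for the initialization above their rate is better than ours by a factor $1+1/d$.

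\subsection{Notations}

We write $\mathcal{P}_2$ for probability measures with finite second moments, $\mathcal{M}_+$ for finite non-negative measures and $\mathcal{O}(d)$ for the orthogonal group. A dot denotes a time derivative. Without a subscript, $\E$ is the expectation over $(a_0,b_0)\sim\mu_0$.

\section{Invariance of the law of a neuron}\label{sec:sym}

In this section, we record that a symmetry of the target is a symmetry of the GF. Only the case $\kappa=1$ below is needed for the one-dimensional reduction.

\begin{proposition}[Invariance]\label{prop:inv}
Let $T\in\mathcal{O}(d)$ and $\kappa\in\{-1,1\}$ satisfy $f^*\circ T=\kappa f^*$. If $\kappa=-1$, assume also that $a_0$ has a symmetric law and that $\partial_2\ell(-y,-\hat y)=-\partial_2\ell(y,\hat y)$ for all $y,\hat y$. Then, for every $t\ge0$, the pair $(\kappa a_t,Tb_t)$ has law $\mu_t$, and $g_t\circ T=\kappa g_t$.
\end{proposition}

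The proof, in Appendix~\ref{app:inv}, checks that the transformed neuron also solves~\eqref{eq:neuron}. This is our only use of uniqueness.

\section{Exponential convergence for linear networks}\label{sec:lin}

In this section the activation is $z\mapsto z/2$, the loss is $\ell(y,\hat y)=\frac12(y-\hat y)^2$, the inputs follow any $\mathbb{P}\in\mathcal{P}_2(\R^d)$, and $f^*\in L^2(\mathbb{P})$. The predictor is $x\mapsto w(t)^\top x$ and its risk is $Q(w(t))$, where
\[
w(t)=\tfrac12\,\E[a_tb_t],\qquad Q(w)=\tfrac12\,\E_{x\sim\mathbb{P}}\big[(f^*(x)-w^\top x)^2\big].
\]
With $q_t=-\nabla Q(w(t))$ we have $g_t(b)=\frac12q_t^\top b$, and~\eqref{eq:neuron} becomes
\begin{equation}\label{eq:linear}
\dot a_t=\tfrac12\,q_t^\top b_t,\qquad \dot b_t=\tfrac12\,a_tq_t .
\end{equation}
All neurons solve this same \emph{linear} equation. Hence $(a_t,b_t)$ is a linear function of $(a_0,b_0)$ with deterministic $\mathcal{C}^1$ coefficients, which justifies differentiating second moments under the expectation. Of the initialization, we only use that $\E[a_0b_0]=0$ and $s^2:=\E[a_0^2]>0$.

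\begin{lemma}[Lower bound on the output layer]\label{lem:output}
For every $t\ge0$, $\E[a_t^2]\ge s^2$.
\end{lemma}
\begin{proof}
Every solution of~\eqref{eq:linear} conserves $a^2-\|b\|^2$, since $a\dot a=b^\top\dot b$. By linearity, the weighted average $(\E[a_0a_t],\E[a_0b_t])$ is a solution, and it starts from $(s^2,0)$. By the Cauchy-Schwarz inequality,
\[
s^4=\big(\E[a_0a_t]\big)^2-\big\|\E[a_0b_t]\big\|^2\le s^2\,\E[a_t^2].\qedhere
\]
\end{proof}

\begin{theorem}[Exponential convergence]\label{th:lin}
Suppose that $C=\E_{x\sim\mathbb{P}}[xx^\top]$ has smallest eigenvalue $\lmin>0$, and let $w^\star$ be the minimizer of $Q$. With $\eta=s^2/4$, for all $t\ge t_0\ge0$,
\[
Q(w(t))-Q(w^\star)\le e^{-2\eta\lmin(t-t_0)}\big(Q(w(t_0))-Q(w^\star)\big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:lin}, inserts Lemma~\ref{lem:output} in the derivative of the risk.

\begin{remark}
The theorem applies, with $\mathbb{P}=\rho$, to a ReLU network trained with the squared loss on an odd target, when $a_0$ has a symmetric law. Indeed, Proposition~\ref{prop:inv} with $T=-\mathrm{id}$ and $\kappa=-1$ shows that $f(\mu_t;\cdot)$ and $g_t$ are odd. In both functions we may then replace $\sigma$ by its odd part $z/2$, so the ReLU neurons solve~\eqref{eq:linear}.
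\end{remark}

\section{Reduction to the angle with a sub-space}\label{sec:1d}

We return to ReLU and to a general loss. Let $H$ be a sub-space of dimension $1\le d_H<d$, let $d_\perp=d-d_H$, and write $x=x^H+x^\perp$ along $H\oplus H^\perp$. As in~\cite[Section~4.2]{HC}, the target is $f^*(x)=\|x^H\|$, and $a_0$ and $b_0$ are uniform on $\{-1,1\}$ and $\mathbb{S}^{d-1}$.

\subsection{A single neuron}

Fix unit vectors $e^H_1\in H$ and $e^\perp_1\in H^\perp$, and let $y^H_1,y^\perp_1$ be the corresponding coordinates of a vector $y$. For $b\neq0$ and $\theta\in\R$, set
\[
\Theta(b)=\arccos\frac{\|b^H\|}{\|b\|}\in[0,\pi/2],\qquad u_\theta=\cos(\theta)\,e^H_1+\sin(\theta)\,e^\perp_1,
\]
and define the $\mathcal{C}^1$ function
\begin{equation}\label{eq:G}
G_t(\theta)=g_t(u_\theta)=\int R_t(y)\,\sigma\big(\cos(\theta)\,y^H_1+\sin(\theta)\,y^\perp_1\big)\,\dd\rho(y).
\end{equation}
Let $K\simeq\mathcal{O}(d_H)\times\mathcal{O}(d_\perp)$ be the group of orthogonal maps which preserve $H$. It leaves $f^*$ invariant, and hence also $\mu_t$ and $g_t$ by Proposition~\ref{prop:inv}. Every $b\ne0$ is the image of $\|b\|u_{\Theta(b)}$ by an element of $K$, because the projections of these two vectors on $H$ and on $H^\perp$ have the same norms. Therefore
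\begin{equation}\label{eq:g-polar}
g_t(b)=\|b\|\,G_t(\Theta(b)).
\end{equation}

\begin{lemma}[Averaged output of a neuron]\label{lem:avg}
Let $U$ be uniform (Haar distributed) on $K$, and let $k(\theta;x)=\E_U[\sigma(x^\top Uu_\theta)]$. Then $\E_U[\sigma(x^\top Ub)]=\|b\|\,k(\Theta(b);x)$ for all $b\neq0$ and $x\in\R^d$.
\end{lemma}
\begin{proof}
Write $b=\|b\|\,Tu_{\Theta(b)}$ with $T\in K$. Then $UT$ has the law of $U$, and $\sigma$ is positively homogeneous.
\end{proof}

\begin{lemma}[Motion of a neuron]\label{lem:polar}
The mass $m_t$ and the angle $\theta_t=\Theta(b_t)$ of a neuron of sign $\varepsilon$ are locally Lipschitz in time, and for almost every $t$,
\[
\dot m_t=2\varepsilon\,G_t(\theta_t)\,m_t,\qquad \dot\theta_t=\varepsilon\,G_t'(\theta_t).
\]
\end{lemma}
\begin{proof}
The first equation follows from~\eqref{eq:mass} and~\eqref{eq:g-polar}. For the second, note that $r=\|b\|$ and $\Theta$ are the polar coordinates of the point $(\|b^H\|,\|b^\perp\|)$ of the plane. So $\Theta$ is locally Lipschitz away from $0$, and $\theta_t$ is locally Lipschitz. Let $t$ be a time where it is differentiable.

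Outside $H\cup H^\perp$, the functions $\|b^H\|$ and $\|b^\perp\|$ have orthonormal gradients. The pair $(\nabla r,\,r\nabla\Theta)$ is obtained by rotating these gradients through the angle $\Theta$, so it is orthonormal too. By~\eqref{eq:g-polar}, $\nabla g_t=G_t(\Theta)\nabla r+G_t'(\Theta)\,r\nabla\Theta$. If $0<\theta_t<\pi/2$, this gives
\[
\dot\theta_t=a_t\,\nabla\Theta(b_t)^\top\nabla g_t(b_t)=\frac{a_t}{\|b_t\|}\,G_t'(\theta_t)=\varepsilon\,G_t'(\theta_t).
\]
If $\theta_t\in\{0,\pi/2\}$, both sides vanish: the angle is at an extremum, and the $K$-invariance of $g_t$ gives $G_t(-\theta)=G_t(\theta)=G_t(\pi-\theta)$, whence $G_t'(0)=G_t'(\pi/2)=0$.
\end{proof}

\subsection{The one-dimensional gradient flow}

Define $\tau_t^\pm\in\mathcal{M}_+([0,\pi/2])$ as the distribution of the angles of the neurons of each sign, weighted by their mass: for continuous $\psi$,
\begin{equation}\label{eq:tau}
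\int\psi\,\dd\tau_t^\pm=\int_{\pm a\ge0}|a|\,\|b\|\,\psi(\Theta(b))\,\dd\mu_t(a,b)=\E\big[\mathbf{1}_{\{\varepsilon=\pm1\}}\,m_t\,\psi(\theta_t)\big].
\end{equation}
These are the measures of~\cite[Theorem~4.3]{HC}. The reduced predictor and objective are
\[
f(\tau^+,\tau^-;x)=\int k(\theta;x)\,\dd(\tau^+-\tau^-)(\theta),\qquad
A(\tau^+,\tau^-)=\int\ell\big(f^*(y),f(\tau^+,\tau^-;y)\big)\,\dd\rho(y).
\]
With the normalization of~\cite{HC}, a Wasserstein-Fisher-Rao GF of $A$ is a weak solution of
\begin{equation}\label{eq:wfr}
\partial_t\tau_t^\pm=\partial_\theta\Big(\tau_t^\pm\,\partial_\theta\frac{\delta A}{\delta\tau^\pm}\Big)-2\,\frac{\delta A}{\delta\tau^\pm}\,\tau_t^\pm,
\end{equation}
where the first variations are taken at $(\tau_t^+,\tau_t^-)$.

\begin{theorem}[One-dimensional reduction]\label{th:1d}
Let $G_t$ be given by~\eqref{eq:G}, let $V_t=G_t'$, and let $B$ be the Beta function.
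\begin{enumerate}
\item[(i)] The measures $\tau_t^\pm$ satisfy
\begin{align}
\dd\tau_0^\pm(\theta)&=\frac{\cos(\theta)^{d_H-1}\sin(\theta)^{d_\perp-1}}{B(d_H/2,\,d_\perp/2)}\,\dd\theta,\label{eq:init}\\
\partial_t\tau_t^\pm&=-\partial_\theta\big({\pm V_t}\,\tau_t^\pm\big)\pm2G_t\,\tau_t^\pm,\label{eq:pde}
\end{align}
the latter in the weak sense, against every test function in $\mathcal{C}^1([0,\pi/2])$.
\item[(ii)] For every $t\ge0$, $f(\mu_t;\cdot)=f(\tau_t^+,\tau_t^-;\cdot)$ and $F(\mu_t)=A(\tau_t^+,\tau_t^-)$. The functions $G_t$ and $V_t$ are determined by $(\tau_t^+,\tau_t^-)$.
\item[(iii)] The pair $(\tau_t^+,\tau_t^-)$ is a Wasserstein-Fisher-Rao GF of $A$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:1d}. The PDE comes from Lemma~\ref{lem:polar} and the product rule. Claims (ii) and (iii) come from averaging over $U$, in the predictor and in $g_t$ respectively.

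\begin{remark}
The only property of the target that we use is its invariance under $K$. The theorem thus holds for every bounded measurable function of $\|x^H\|$.
\end{remark}

\paragraph{Expression of the kernel.}
The vectors $\xi=Ue^H_1$ and $\zeta=Ue^\perp_1$ are independent and uniform on the unit spheres of $H$ and $H^\perp$. Hence, with $\varphi=\Theta(x)$,
\[
k(\theta;x)=\|x\|\;\E_{\xi,\zeta}\big[\sigma\big(\xi_1\cos\theta\cos\varphi+\zeta_1\sin\theta\sin\varphi\big)\big].
\]
For $p\ge2$, a coordinate of a uniform point of $\mathbb{S}^{p-1}$ has density proportional to $(1-z^2)^{(p-3)/2}$, so this is the kernel $\|x\|\tilde\phi(\theta;\varphi)$ of~\cite[Appendix~E.2.3]{HC}, and $A$ is the objective defined there. Our proof does not use this density. It therefore also covers $d_H=1$ and $d_\perp=1$, where the coordinate is a random sign.

\section{Conclusion}

Both theorems of Hajjar and Chizat can be read from the equation of one neuron. $(i)$ For linear networks this equation is linear, so its conservation law applies to a weighted average of neurons and bounds the output layer from below. $(ii)$ For the norm of a projection, it becomes two scalar equations in polar coordinates, whose average is the one-dimensional gradient flow. We have not addressed their conjecture that the positive neurons align with $H$ as $t\to\infty$.

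\begin{thebibliography}{9}

\bibitem{Chi}
L.~Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Mathematical Programming}, 194, 2022. arXiv:1907.10300.

\bibitem{DHL}
S.~S. Du, W.~Hu and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.

\bibitem{HC}
K.~Hajjar and L.~Chizat. On the symmetries in the dynamics of wide two-layer neural networks. \emph{Electronic Research Archive}, 31(4):2175--2212, 2023. Numbering follows arXiv:2211.08771.

\bibitem{MF}
J.~Maass and J.~Fontbona. Symmetries in overparametrized neural networks: a mean-field view. \emph{NeurIPS}, 2024. arXiv:2405.19995.

\bibitem{Mah}
A.~Mahankali, J.~Z. HaoChen, K.~Dong, M.~Glasgow and T.~Ma. Beyond NTK with vanilla gradient descent: a mean-field analysis of neural networks with polynomial width, samples, and time. arXiv:2306.16361, 2023.

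\bibitem{MMN}
S.~Mei, A.~Montanari and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proceedings of the National Academy of Sciences}, 115(33):E7665--E7671, 2018.

\bibitem{Min}
H.~Min, S.~Tarmoun, R.~Vidal and E.~Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.

\bibitem{Woj}
S.~Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

\bibitem{ZP}
S.~Zhang and G.~Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of the invariance: Proposition~\ref{prop:inv}}\label{app:inv}

\begin{proof}
Let $\nu_t$ be the law of $(\kappa a_t,Tb_t)$, so that $\nu_0=\mu_0$. Using in turn the orthogonality of $T$, the assumptions on $f^*$ and $\ell$, and the invariance of $\rho$, we get
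\[
f(\nu_t;Tx)=\kappa f(\mu_t;x),\qquad R_{\nu_t}(Tx)=\kappa R_t(x),\qquad g_{\nu_t}(Tb)=\kappa g_t(b).
\]
The last identity gives $\nabla g_{\nu_t}(Tb)=\kappa T\nabla g_t(b)$. Hence $(\kappa a_t,Tb_t)$ solves~\eqref{eq:neuron} with $g_{\nu_t}$ in place of $g_t$, and by the chain rule its law $\nu_t$ is a GF of $F$. By uniqueness $\nu_t=\mu_t$, and then $g_t\circ T=\kappa g_t$.
\end{proof}

\section{Proof of the exponential convergence: Theorem~\ref{th:lin}}\label{app:lin}

\begin{proof}
Let $z_t=w(t)-w^\star$ and $\Delta_t=Q(w(t))-Q(w^\star)$. Then $q_t=-Cz_t$ and $\Delta_t=\frac12z_t^\top Cz_t$, so $\|q_t\|^2\ge2\lmin\Delta_t$. By~\eqref{eq:linear} and Lemma~\ref{lem:output},
\[
\dot\Delta_t=-\tfrac12\,q_t^\top\E\big[\dot a_tb_t+a_t\dot b_t\big]
=-\tfrac14\,\E\big[(q_t^\top b_t)^2+a_t^2\|q_t\|^2\big]
\le-\eta\|q_t\|^2\le-2\eta\lmin\Delta_t .
\]
Thus $e^{2\eta\lmin t}\Delta_t$ is non-increasing.
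\end{proof}

\section{Proof of the one-dimensional reduction: Theorem~\ref{th:1d}}\label{app:1d}

\paragraph{First step: the equation.}
Write $b_0=Z/\|Z\|$ with $Z$ standard Gaussian. Since $\|Z^H\|^2$ and $\|Z^\perp\|^2$ are independent chi-squared variables, $\cos^2\theta_0=\|Z^H\|^2/\|Z\|^2$ has law $\mathrm{Beta}(d_H/2,d_\perp/2)$. After a change of variable, the law of $\theta_0$ is twice the right-hand side of~\eqref{eq:init}. As $m_0=1$ and $\varepsilon$ is an independent uniform sign, \eqref{eq:init} follows.

Let $\psi\in\mathcal{C}^1([0,\pi/2])$. By Lemma~\ref{lem:polar} and the product rule,
\[
m_t\,\psi(\theta_t)-m_0\,\psi(\theta_0)=\varepsilon\int_0^t m_s\,\big(V_s\psi'+2G_s\psi\big)(\theta_s)\,\dd s .
\]
The integrand is bounded uniformly over neurons, since $|G_s|,|V_s|\le M$ and $m_s\le e^{2Mt}$ with $M$ as in Section~\ref{sec:setting}. Taking the expectation on the event $\{\varepsilon=\pm1\}$ and using~\eqref{eq:tau},
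\[
\int\psi\,\dd\tau_t^\pm-\int\psi\,\dd\tau_0^\pm=\pm\int_0^t\!\!\int\big(V_s\psi'+2G_s\psi\big)\,\dd\tau_s^\pm\,\dd s .
\]
This is the weak form of~\eqref{eq:pde}, and (i) is proved.

\paragraph{Second step: the dynamics are closed.}
Take $U$ independent of the neuron. By Proposition~\ref{prop:inv}, $(a_t,Ub_t)$ has law $\mu_t$. Averaging first over $U$ with Lemma~\ref{lem:avg},
\[
f(\mu_t;x)=\E\,\E_U\big[a_t\,\sigma(x^\top Ub_t)\big]=\E\big[\varepsilon\,m_t\,k(\theta_t;x)\big]=f(\tau_t^+,\tau_t^-;x).
\]
The quantities $F(\mu_t)$, $G_t$ and $V_t$ depend on $\mu_t$ only through this predictor, which proves (ii).

\paragraph{Third step: the gradient structure.}
The reduced predictor is linear in $(\tau^+,\tau^-)$, and its kernel is bounded for inputs on the sphere. We may thus differentiate $A$ under the integral. By (ii), Fubini's theorem and the $K$-invariance of $g_t$,
\[
\frac{\delta A}{\delta\tau^\pm}(\tau_t^+,\tau_t^-)[\theta]=\mp\int R_t(y)\,k(\theta;y)\,\dd\rho(y)=\mp\,\E_U\big[g_t(Uu_\theta)\big]=\mp\,G_t(\theta).
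\]
Hence~\eqref{eq:pde} is exactly~\eqref{eq:wfr}, which proves (iii). \qed

\end{document}
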